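# Exact Bayes-Optimal Subset Selection in High-Dimensional Generalized Linear Bandits with Gaussian Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for subset selection in contextual bandits are designed to exploit correlated arms and nonlinear rewards. We determine exactly how many samples the best such method needs in a generalized linear bandit whose number of arms, dimension, subset size and budget grow in proportion. We assume isotropic Gaussian contexts and prior, an additive Lipschitz target, and a finite-outcome log-concave likelihood of bounded curvature, such as the logistic or probit model. The optimal value over all adaptive policies converges to the value of a control problem for one arm and one Brownian motion. A polynomial-time posterior-sampling policy attains this value to any fixed accuracy in a bounded number of batches. The result gives a sharp sample threshold for good selection, and the optimal estimation error of pool-based active learning in the same model. The main tool is a description of the posterior marginals that holds for all data sets simultaneously.

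## Introduction

Subset selection asks a learner to find a good set of arms from noisy trials. For example, an advertiser has a large pool of customers with known features, observes clicks on a few trial impressions, and then chooses a fraction of the pool for a campaign. Each click says something about the customer who produced it. Through the shared parameter, it also says something about every other customer.

Li, Du, and Zhu (2021) propose Bayesian Re-sample Explore (BRE) for such problems. BRE compares target sets drawn from the posterior, pulls arms that separate them, and stops when the posterior probability of good selection is high. Its motivation is to use the contexts when choosing actions and to handle nonlinear rewards. Its analysis gives an upper bound under assumptions on posterior concentration. This leaves open what the best Bayesian method can achieve and how that method uses the contexts.

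There are two obstacles. The posterior of a nonlinear model has no closed form, and it does not concentrate when the sample size is comparable to the dimension. Moreover, a policy sees all contexts in advance and can search exponentially many designs for a favorable one. Exact formulas for independently sampled data therefore do not bound its performance.

We resolve the question for Gaussian contexts, a Gaussian prior and smooth log-concave finite-outcome likelihoods, in the proportional limit.

- For every data set of linear size, almost every arm has a posterior close to its own likelihood times a Gaussian. The variance of this Gaussian is common to all arms and satisfies a scalar balance equation (Theorem 1).
- The optimum over all sequential policies, with unlimited computation, equals the value of a one-arm control problem. A polynomial-time batched policy comes arbitrarily close to it (Theorem 2).
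- For additive Lipschitz targets, the best achievable probability of good selection jumps from zero to one at a budget given by this control problem (Theorem 3).

## Related Work

### Multi-Armed Bandit Problems

With many independent arms, Lagrangian relaxations reduce Bayesian selection to one-arm problems and give asymptotically optimal policies (Hu and Frazier 2017; Brown and Smith 2020). The arms there interact only through resource constraints. With a fixed number of independent arms, Jang, Komiyama, and Yamazaki (2024) bound the Bayesian sample complexity up to a logarithmic factor, and Goldberger and Rudi (2026) attain at least half of the optimal posterior decay rate for top-$K$ selection. In our problem the arms also exchange information, and the amount depends on the policy.

### Pure Exploration with Contexts

Frequentist methods exist for linear rewards (Soare, Lazaric, and Munos 2014; Xu, Honda, and Sugiyama 2018). Exact optimality is known for a fixed instance as the error probability tends to zero (Degenne et al. 2020). Singhvi, Zou, and Bhattacharjee (2026) find the exact Bayes regret in a proportional limit. They assume linear Gaussian rewards and a fresh, bounded set of candidates in each round, so all policies learn at the same leading rate. We consider nonlinear rewards and a persistent pool, where the policy controls the learning rate.

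### Active Learning in High Dimension

Barbier et al. (2019) give the optimal errors of generalized linear models with independently sampled data. The study of active selection in this regime goes back to Seung, Opper, and Sompolinsky (1992). The closest work is that of Cui, Saglietti, and Zdeborová (2020), who use the non-rigorous replica method to bound what selection from a pool can achieve for the perceptron. Cui and Lu (2026) prove sharp asymptotics for selection procedures based on iterated empirical risk minimization. We know of no earlier matching upper and lower bounds over all adaptive policies for a nonlinear model with a persistent pool.

Our posterior formula is the cavity formula of Mézard (1989), whose rigorous use in convex models with non-adaptive disorder is developed by Talagrand (2011). Using replicas to make such formulas uniform is an idea of Subag (2018) for spin glasses. The rotation of two replicas that we use is the classical duplicate-variable device (Lebowitz 1974).

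## Problem Formulation

There are $N$ arms with contexts $x_i\in\mathbb R^d$, which form the rows of a matrix $X$. The learner must select $K$ of them. Write $\mu_i=x_i^\top\theta^*$.

**Assumption 1.** *$N/d\to\alpha\in(0,\infty)$ and $K/N\to\rho\in(0,1)$. The contexts are independent $\mathcal N(0,I_d/d)$ vectors, and $\theta^*\sim\mathcal N(0,I_d)$ is independent of them.*

**Assumption 2.** *Given $\theta^*$, each pull of arm $i$ independently returns an outcome $y$ in a finite set $\mathcal Y$ with probability $p(y|\mu_i)=e^{-\ell_y(\mu_i)}$. Each $\ell_y$ is $C^2$ with $0\le\ell_y''\le\Lambda$, and at least one is nonconstant.*

Logistic and probit models with any nonzero slope and any intercept satisfy Assumption 2. For a Lipschitz function $u$, such as the click probability, the target is
$$g(Z,\theta)=\frac1N\sum_{i\in Z}u(x_i^\top\theta),\qquad |Z|=K .$$

A policy knows $X$, may randomize, and pulls arms sequentially. It may pull each arm at most $M\in\{1,2,\dots,\infty\}$ times. At a stopping time $\tau$ it outputs a set $\hat Z$ and an estimate $\hat\theta$. It has *budget $B$* if $\tau\le BN$ always. For a weight $\beta\ge0$, its payoff is
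$$\Pi=g(\hat Z,\theta^*)-\beta\,\|\hat\theta-\theta^*\|^2/d .$$
The objects $\alpha,\rho,p,u,M,\beta$ stay fixed as $N\to\infty$. Probabilities include the draw of $X$ and $\theta^*$.

**Explore-K:** $M=\infty$ and $\beta=0$.

**Pool-based active learning:** $M=1$, $u=0$ and $\beta=1$.

## Bayesian Framework

The outcomes of one arm form a word $w$ over $\mathcal Y$. Let $\ell_w$ be the sum of $\ell_y$ over its letters, and let $L_w=e^{-\ell_w}$. Under any policy, the data set $(w_1,\dots,w_N)$ gives the posterior
$$\pi(\theta)\propto\exp\Big(-\tfrac12\|\theta\|^2-\sum_i\ell_{w_i}(x_i^\top\theta)\Big).$$
Let $\pi_i$ be the posterior law of $\mu_i$. Define the *level* $v\le1$ and the *cavity means* $h_i$ by
$$v=\frac1d\operatorname{tr}\operatorname{Cov}_\pi(\theta),\qquad h_i=\mathbb E_\pi\big[\mu_i+v\,\ell_{w_i}'(\mu_i)\big].\tag{1}$$

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. We compare $\pi_i$ with the scalar law
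$$q_{v,h,w}(\mu)=\varphi_v(\mu-h)L_w(\mu)/\Omega(v,h,w),$$
where $\Omega$ is the normalizer. Its *leverage* is
$$D(v,h,w)=\operatorname{Cov}_q(\mu,\ell_w'(\mu))=1-\operatorname{Var}_q(\mu)/v .$$
The second equality is integration by parts. Since $0\le D\le\Lambda|w|\operatorname{Var}_q(\mu)$, we have
$$0\le D(v,h,w)\le\frac{\Lambda|w|v}{1+\Lambda|w|v}.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, fix $B>0$. The supremum, over all data sets with $\sum_i|w_i|\le BN$, of*
$$\frac1N\sum_i\min\{1,W_2(\pi_i,q_{v,h_i,w_i})\}+\Big|1-v-\frac\alpha N\sum_iD(v,h_i,w_i)\Big|$$
*tends to zero in probability. Here $W_2$ is the quadratic Wasserstein distance.*

The data set may be chosen after seeing $X$, so the theorem applies to every policy.

The proof draws two posterior samples and conditions on their sum. Their difference then has a symmetric log-concave law. Symmetry makes the log-partition function concentrate at speed $N^2$, which absorbs a union bound over $e^{O(N)}$ cases. The details are in Appendix A.

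## Method

We first define the one-arm problem. We then turn its solutions into an action selection rule and state the guarantees.

### The One-Arm Problem

Let $(H_v)$ be a standard Brownian motion run as $v$ decreases from $1$ to $0$, with $H_1=0$ and $\mu=H_0$. The signal $H_v$ represents what the other arms reveal about $\mu$ at level $v$. Given the path, pulls return independent outcomes from $p(\cdot|\mu)$.

**Definition 1.** *A plan has deterministic levels $1=v_0\ge v_1\ge\dots\ge v_J>0$. In stage $j$ it knows $H_{v_0},\dots,H_{v_j}$ and its earlier outcomes, and it pulls the arm sequentially, possibly at random. Its word at the end of stage $j$ is $w_j$. After stage $J$ it outputs $S\in\{0,1\}$. Its number of pulls is bounded by a finite constant no larger than $M$. Its surplus is*
$$\Gamma_j(v)=\alpha\,\mathbb E\,D(v,H_v,w_j)-(1-v),\qquad 0<v\le v_j .$$
*The plan is feasible if $\Gamma_j(v_{j+1})>0$ for every $j<J$.*

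Feasibility says that the population must have collected enough leverage to reach a level before any arm uses the signal at that level. Define
$$R(B)=\sup\big\{\mathbb E[S\,u(\mu)]-\beta v_J:\ \text{the plan is feasible},\ \mathbb ES=\rho,\ \mathbb E|w_J|\le B\big\}.\tag{3}$$
We call the objective the *value* of the plan and $\mathbb E|w_J|$ its *cost*. Problem (3) does not involve $N$ or $d$.

### Action Selection Rule

Every arm runs its own copy of a plan. The signals $\tilde h_{i,j}$ that the plan needs are built from cavity means. At the end of stage $j$ the true level $v$ may be below $v_{j+1}$, so we interpolate with a Brownian bridge:
$$\tilde h_{i,j+1}=\tilde h_{i,j}+\kappa\,(h_i-\tilde h_{i,j})+\sqrt{\kappa(v_{j+1}-\bar v)}\;\zeta_{i,j},\qquad \kappa=\frac{v_j-v_{j+1}}{v_j-\bar v}.\tag{4}$$
Here $\bar v=\min(v,v_{j+1})$, the $\zeta_{i,j}$ are independent standard normal variables, and $0/0=0$.

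**Algorithm 1: Staged Re-sample Exploration**

**Input:** a plan and a budget $B$.

1. Set $\tilde h_{i,0}=0$ for every arm.
2. For $j=0,\dots,J$:
   - Run stage $j$ of the plan on every arm $i$, with signals $\tilde h_{i,0},\dots,\tilde h_{i,j}$. Omit pulls that would exceed $BN$.
   - Draw $N$ posterior samples and estimate $v$ and all $h_i$ from (1).
   - If $j<J$, compute the next signals by (4).
3. Recommend the arms with $S=1$, adding or removing arms to reach size $K$. Let $\hat\theta$ be the average of the last posterior samples.

A plan with at most $k$ pulls uses at most $(J+1)k$ batches. The posterior is smooth and strongly log-concave, so it can be sampled to inverse-polynomial total variation error in polynomial time (Dalalyan 2017).

### Optimality Guarantee

**Theorem 2.** *Under Assumptions 1 and 2, fix $B>0$ and $\eta>0$.*

1. *Every sequence of policies with budget $B$ satisfies $\mathbb P(\Pi>R(B)+\eta)\to0$.*
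2. *For some plan that does not depend on $N$, Algorithm 1 satisfies $\mathbb P(\Pi<R(B)-\eta)\to0$. It uses a bounded number of batches and expected polynomial time.*

*Moreover, $R$ is continuous on $(0,\infty)$, and the optimal expected payoff with budget $B$ converges to $R(B)$.*

To first order, then, the contexts matter for action selection only through the cavity means and the level. Searching the pool for special geometric configurations gains nothing more.

The proof of the first part turns the empirical law of the arms under an arbitrary policy into a plan. The main difficulty is that Theorem 1 allows $o(N)$ exceptional arms at each time, and a sequential policy might always pull one of them. Appendix C shows that this gives no advantage. Appendix D proves the remaining claims.

### Sample Complexity

Call $Z$ *$\varepsilon$-good* if $g(Z,\theta^*)\ge\max_{Z'}g(Z',\theta^*)-\varepsilon$. Let $g^*$ be the largest value of $\mathbb E[Su(\mu)]$ over joint laws with $\mu\sim\mathcal N(0,1)$, $S\in\{0,1\}$ and $\mathbb ES=\rho$. Put
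$$B^*(\varepsilon)=\inf\{B>0:R(B)\ge g^*-\varepsilon\}.$$

**Theorem 3.** *Consider Explore-K under Assumptions 1 and 2. Fix $\varepsilon>0$ and $\delta\in(0,1)$. Then $B^*(\varepsilon)$ is finite, and the following hold.*

1. *With budget $0<B<B^*(\varepsilon)$, every sequence of policies is $\varepsilon$-good with probability tending to $0$.*
2. *With budget $B>B^*(\varepsilon)$, Algorithm 1 with a suitable plan is $\varepsilon$-good with probability tending to $1$.*
3. *The infimum of $\mathbb E\tau/N$, over policies that are $\varepsilon$-good with probability at least $1-\delta$, converges to $(1-\delta)B^*(\varepsilon)$.*

This also locates the best stopping time in the framework of Li, Du, and Zhu (2021), which stops once some set is $\varepsilon$-good with posterior probability above $1-\delta$. With probability tending to one, no sampling rule meets that condition within a budget below $B^*(\varepsilon)$, and Algorithm 1 meets it within any larger budget.

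## Probit Example

Take pool-based active learning with $p(\pm1|\mu)=\Phi(\pm\mu/\sigma)$, where $\Phi$ is the standard normal distribution function and $\sigma>0$. A plan is now a stopping rule for $H$, which says when to request the label. Since $D=-v\,\partial_h^2\log\Omega$, averaging over the label gives
$$\Gamma_j(v)=\frac{\alpha v}{v+\sigma^2}\,\mathbb E\Big[\mathbb I[\text{queried by stage }j]\,\frac{\varphi_1(t)^2}{\Phi(t)\Phi(-t)}\Big]-(1-v),\qquad t=\frac{H_v}{\sqrt{v+\sigma^2}} .$$
By Theorem 2, the optimal mean squared error $v^*$ is the infimum of the levels that such a rule can reach while keeping these surpluses positive and querying with probability at most $B$.

Querying at random in stage $0$ and setting the surplus to zero recovers the fixed-point equation of passive learning. An active plan instead favors arms whose signal will stay near zero at later levels. The fraction inside the expectation is at most $2/\pi$. Hence, for every pool ratio $\alpha$, the number $\alpha B$ of labels per dimension satisfies
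$$\alpha B\ge\frac\pi2(1-v^*)\Big(1+\frac{\sigma^2}{v^*}\Big).$$

## Conclusion

For Gaussian contexts, a Gaussian prior and smooth log-concave finite-outcome likelihoods, optimal adaptive subset selection reduces in the proportional limit to a one-arm control problem. Posterior sampling attains its value to any fixed accuracy.

The results give no rate of convergence, and they characterize the optimum variationally rather than in closed form. They do not cover noiseless labels or likelihoods that are not log-concave, and they do not decide whether BRE itself is optimal.

## Appendix A: Proof of Theorem 1

We use three standard facts about a density $\pi=e^{-E}$ with $E-\|\cdot\|^2/2$ convex (Bakry, Gentil, and Ledoux 2014).

- The Poincaré inequality $\operatorname{Var}_\pi f\le\mathbb E_\pi\|\nabla f\|^2$ holds.
- Every 1-Lipschitz $f$ satisfies $\pi(|f-\mathbb E_\pi f|>t)\le2e^{-t^2/2}$.
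- The transport inequality $W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'\|\pi)$ holds.

Marginals of log-concave densities are log-concave (Prékopa 1973). The operator norm $\|X\|$ has all moments bounded uniformly in $N$, and it is at most $2+\sqrt\alpha$ with probability tending to one.

Let $\mathcal U$ be the set of even convex functions that vanish at $0$ and have a 1-Lipschitz derivative. Let $\mathcal U_N(A)$ be the set of vectors $(U_i)$ with $U_i\in k_i\mathcal U$, for positive integers $k_i$ of sum at most $AN$. Write $\langle\cdot\rangle$ for the average under the density proportional to
$$\exp\Big(-\tfrac12\|z\|^2-\sum_iU_i(\xi_i)\Big),\qquad \xi_i=x_i^\top z.\tag{5}$$
Let $\Psi$ be the set of $C^2$ functions with $|\psi|,|\psi'|,|\psi''|\le1$. With functions indexed by $i$ evaluated at $\xi_i$, put
$$T_1=\frac1N\sum_i\langle\xi_i\psi_i\rangle,\qquad T_2=\frac1N\sum_i\langle\psi_i'-\psi_iU_i'\rangle,\qquad Q=\frac{\langle\|z\|^2\rangle}d .$$

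**Lemma 1.** *For fixed $A$, the supremum of $|T_1-QT_2|$ over $U\in\mathcal U_N(A)$ and $\psi\in\Psi^N$ tends to zero in probability.*

*Proof.* The law (5) is centered and has covariance at most $I$. Hence $\|\langle fz\rangle\|^2\le\langle f^2\rangle$ for scalar $f$. By concentration, $\langle|\xi_i|^3\rangle\le C\|X\|^3$.

The density of $\xi_i$ is $e^{-U_i-V_i}$ with $V_i$ even and convex. Integration by parts gives $\langle U_i'(U_i'+V_i')\rangle=\langle U_i''\rangle$ and $\langle\xi_i(U_i'+V_i')\rangle=1$. The quantities $\xi_i$, $U_i'$ and $V_i'$ have the same sign. Together with integration by parts in $z$, this gives
$$\langle U_i'^2\rangle\le k_i,\qquad 0\le\langle\xi_iU_i'\rangle\le1,\qquad Q=1-\frac1d\sum_i\langle\xi_iU_i'\rangle.\tag{6}$$
In particular, $|T_2|\le1+\sqrt A$ and $0\le Q\le1$.

*Step 1: the log-partition function.* Let $F(U)$ be the logarithm of the integral of (5). Its gradient in $x_i$ is $-\langle U_i'z\rangle$, whose squared norm is at most $k_i$. So $F$ is $\sqrt{AN}$-Lipschitz in $X$ for the Frobenius norm, and
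$$\mathbb P(|F-\mathbb EF|>\eta N)\le2\exp\big(-\eta^2Nd/(2A)\big).$$

The set $\mathcal U$ is totally bounded for the norm $\|f\|_*=\sup_\xi|f(\xi)|/(1+|\xi|^3)$. Replace each $U_i/k_i$ by a nearest point of a finite $\eta$-net. By linear interpolation, this changes $F$ by at most $\eta AN(1+C\|X\|^3)$. There are $e^{O(N)}$ choices of the $k_i$ and the net points. A union bound gives $\sup_U|F-\mathbb EF|/N\to0$ in probability.

*Step 2: averages.* For $\chi\in\mathcal U^N$ and $t\in[0,1]$, let $f(t)=F(U+t\chi)$. Then $f'(0)=-\sum_i\langle\chi_i\rangle$. The second derivative is the variance of $\sum_i\chi_i(\xi_i)$, so the Poincaré inequality gives $0\le f''\le N\|X\|^4$. Comparing $f'(0)$ with a difference quotient,
$$\Big|\frac1N\sum_i\big(\langle\chi_i\rangle-\mathbb E\langle\chi_i\rangle\big)\Big|\le\frac2{tN}\sup_{\mathcal U_N(A+1)}|F-\mathbb EF|+t\big(\|X\|^4+\mathbb E\|X\|^4\big).$$
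Letting $N\to\infty$ and then $t\to0$, the left side tends to zero in probability, uniformly in $U$ and $\chi$.

For fixed $L$, the same conclusion holds for all locally Lipschitz $\chi_i$ with $|\chi_i(0)|\le L$ and $|\chi_i'(\xi)|\le L(1+|\xi|)$. Indeed, odd parts average to zero. By total boundedness, each even part is within $\eta$ in $\|\cdot\|_*$ of a constant plus $L'(\chi^+-\chi^-)$, where $\chi^\pm\in\mathcal U$ and $L'$ depends only on $L$ and $\eta$.

This class contains the integrands of $T_1$. It also contains those of $T_2$ and of the formula for $Q$ in (6) when $k_i\le k$, with $L$ depending on $k$. By (6), arms with $k_i>k$ contribute $O(k^{-1/2})$ to $T_2$ and $Q$. Thus $T_1$, $T_2$ and $Q$ are uniformly close to their means. Since $T_2$ and $Q$ are bounded, so is $T_1-QT_2$.

*Step 3: the mean.* Gaussian integration by parts in $x_i$ gives
$$\mathbb E\langle\xi_i\psi_i\rangle=\mathbb E\Big\langle\frac{\|z\|^2}d(\psi_i'-\psi_iU_i')\Big\rangle+\frac1d\,\mathbb E\big[\langle\psi_iz\rangle^\top\langle U_i'z\rangle\big].$$
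The last term is at most $\sqrt{k_i}/d$ in absolute value. The variance of $\|z\|^2/d$ under (5) is at most $4/d$, so replacing it by $Q$ costs at most $2(1+\sqrt{k_i})/\sqrt d$. Averaging over $i$ gives $\mathbb E[T_1-QT_2]=O(d^{-1/2})$ uniformly. ∎

*Proof of Theorem 1.* Draw $\theta^1,\theta^2$ independently from $\pi$, and put $s=(\theta^1+\theta^2)/\sqrt2$ and $z=(\theta^1-\theta^2)/\sqrt2$. Given $s$, the law of $z$ is (5) with
$$U_i(\xi)=\ell_{w_i}\Big(\frac{b_i+\xi}{\sqrt2}\Big)+\ell_{w_i}\Big(\frac{b_i-\xi}{\sqrt2}\Big)-2\ell_{w_i}\Big(\frac{b_i}{\sqrt2}\Big),\qquad b_i=x_i^\top s.$$
This vector belongs to $\mathcal U_N(1+\Lambda B)$ for every $s$ and every data set.

Apply Lemma 1 to the functions $\xi\mapsto\psi_i((b_i+\xi)/\sqrt2)$ and average over $s$. The mean of $Q$ is $v$, and the Poincaré inequality for $\pi\otimes\pi$ gives $\mathbb E_s|Q-v|\le2/\sqrt d$. After replacing $Q$ by $v$, the term of arm $i$ becomes
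$$2^{-1/2}\big[\operatorname{Cov}_{\pi_i}(\mu+v\ell_{w_i}',\psi_i)-v\,\mathbb E_{\pi_i}\psi_i'\big].$$
Put $a_i(\mu)=\mu-h_i+v\ell_{w_i}'(\mu)$, which has mean zero under $\pi_i$. Since each $\psi_i$ can be chosen separately, the average over $i$ of
$$e_i=\sup_{\psi\in\Psi}\big|\mathbb E_{\pi_i}[a_i\psi-v\psi']\big|$$
tends to zero in probability, uniformly over data sets.

Work on the event $\|X\|\le2+\sqrt\alpha$, and write $\pi=e^{-E}$. Integration by parts and Cauchy–Schwarz give
$$d=\mathbb E_\pi[(\theta-\mathbb E_\pi\theta)^\top\nabla E]\le\sqrt{dv\;\mathbb E_\pi\operatorname{tr}\nabla^2E}.$$
Since $\operatorname{tr}\nabla^2E\le d+\Lambda BN\|X\|^2$, the level $v$ is bounded below by a positive constant.

Fix $k$, consider arms with $|w_i|\le k$, and translate each $\pi_i$ to have mean zero. These laws are uniformly sub-Gaussian. The translated $a_i$ have slopes in $[1,1+\Lambda k]$ and are uniformly bounded at the origin. Hence any sequence of such arms with $e_i\to0$ has a subsequence along which $\pi_i$, $a_i$ and $v$ converge.

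The limit satisfies $\mathbb E[a\psi-v\psi']=0$ for all smooth compactly supported $\psi$. Its density is therefore proportional to $\exp(-\int a/v)$, which is also the limit of the translated $q_{v,h_i,w_i}$. Both convergences hold in $W_2$ because the tails are uniformly sub-Gaussian. Thus small $e_i$ forces small $W_2(\pi_i,q_{v,h_i,w_i})$. At most $BN/k$ arms have $|w_i|>k$, so the first term of the theorem tends to zero.

Finally, averaging (6) over $s$ gives
$$1-v=\frac1d\sum_i\operatorname{Cov}_{\pi_i}(\mu,\ell_{w_i}'),$$
with every summand in $[0,1]$. For $|w_i|\le k$, the summand differs from $D(v,h_i,w_i)$ by at most $C_kW_2(\pi_i,q_{v,h_i,w_i})$. This handles the second term. ∎

## Appendix B: Plans and Limit Laws

The *flat plan* $F_k$ pulls $k$ times in stage $0$ and never again. It can be run on any levels. Plans on the same levels can be mixed by an initial coin toss, and value, cost and surplus are linear under mixing.

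**Lemma 2.**

*(a) For $v'\le v\le v_j$,*
$$v-v'\le\Gamma_j(v)-\Gamma_j(v')\le(1+\alpha/v')(v-v').$$
*This also holds when the number of pulls is only almost surely finite.*

*(b) If $M<\infty$, the surplus of $F_M$ is at least that of any plan.*

*(c) If $M=\infty$, fix $B$ and $v_{\min}>0$. For all large $k$ and all $v\ge v_{\min}$, the surplus of $F_k$ exceeds that of any plan of cost at most $B$ by at least $\alpha/(2+2\Lambda B)$.*

*Proof.* Given the record through stage $j$ and $H_v$, the law of $\mu$ is $q=q_{v,H_v,w_j}$. Let $m(v)=\mathbb E\operatorname{Var}_q(\mu)$, so that $\mathbb ED=1-m(v)/v$.

The signal after stage $j$ is a Gaussian observation of $\mu$ with precision $1/v-1/v_j$. The derivative of the mean posterior variance in this precision is $-\mathbb E[\operatorname{Var}_q(\mu)^2]$ (Guo et al. 2011). So the derivative of $m(v)/v$ in $1/v$ is $\mathbb E[\operatorname{Var}_q(\mu)\,D]\ge0$. This is the lower bound in (a). The upper bound follows from $m(v')\le m(v)\le v$.

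Part (b) holds because revealing all $M$ outcomes can only decrease $m(v)$.

For (c), the map $\mu\mapsto p(\cdot|\mu)$ is injective. Otherwise log-concavity and $\sum_yp(y|\mu)=1$ make every $p(y|\cdot)$ constant on a common interval. Each is then maximal there, and hence constant everywhere. It follows that $\mathbb E\operatorname{Var}(\mu\mid k\text{ outcomes})\to0$. So $\mathbb ED\to1$ for $F_k$, uniformly over $v\ge v_{\min}$. A plan of cost at most $B$ has $\mathbb ED\le\Lambda B/(1+\Lambda B)$ by (2) and Jensen's inequality. ∎

Next take any sequence of policies with budget $B$, and countably many stopping times at most $\tau$, called *checkpoints*. The *profile* of arm $i$ consists of $\mu_i$, its pair $(h_i,w_i)$ at each checkpoint, and its selection bit. For Algorithm 1 it also includes the signals $\tilde h_{i,j}$.

The empirical laws of the profiles form a tight sequence of random measures. Indeed, $\mathbb E\mu_i^2=1$, the average word length is at most $B$, and $|h_i|\le C_k(1+\mathbb E_\pi|\mu_i|)$ when $|w_i|\le k$. Along subsequences, the empirical law and the checkpoint levels converge jointly in distribution. A *limit law* is a realization of such a limit. Its levels are positive constants.

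Write $w\sqsubseteq w'$ if $w$ is a prefix of $w'$, and $w\sqsubset w'$ if it is a proper prefix.

**Lemma 3.** *Almost every limit law has the following properties.*

*(a) At a checkpoint with level $v$ and pair $(h,w)$, the law of $\mu$ given the coordinates known at that checkpoint is $q_{v,h,w}$. Moreover, $\alpha\,\mathbb ED(v,h,w)=1-v$.*

*(b) Let checkpoint $a$ precede checkpoint $b$. For any word $w$ and letter $y$, on the event $w_a\sqsubseteq w$,*
$$\mathbb P(wy\sqsubseteq w_b\mid\mu,h_a,w_a)=p(y|\mu)\,\mathbb P(w\sqsubset w_b\mid\mu,h_a,w_a).$$

*Proof.* For (a), let $f$ be bounded and Lipschitz. Let $c_i$ be a fixed bounded continuous function of finitely many known coordinates of arm $i$. Given the history at the checkpoint,
$$\frac1N\sum_ic_i\big(f(\mu_i)-\mathbb E_{\pi_i}f\big)$$
has mean zero and variance $O(\|X\|^2/N)$, by the Poincaré inequality. Theorem 1 replaces $\pi_i$ by $q_{v,h_i,w_i}$ and gives the balance equation.

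For (b), let $c_i$ be a fixed bounded continuous function of $\mu_i$ and the pair of arm $i$ at $a$. Sum $c_i(\mathbb I[\text{outcome}=y]-p(y|\mu_i))$ over pulls between the checkpoints at which the pulled arm $i$ has word $w$. In the filtration enlarged by $\theta^*$, this is a martingale with at most $N$ nonzero bounded increments. It is therefore $o(N)$ in probability.

In both parts, pass to the limit along a countable determining family of test functions. ∎

## Appendix C: The Upper Bound in Theorem 2

We prove part 1 with the right limit $R(B+)$ in place of $R(B)$.

Let $\pi^t$ and $v(t)$ be the posterior and the level after $t$ pulls. With probability $1-O(1/N)$, every observed outcome has predictive probability at least $N^{-2}$. On that event, $\mathrm{KL}(\pi^t\|\pi^{t-1})\le2\log N$ for all $t$. The quantity $\sqrt{dv}$ is 1-Lipschitz in $W_2$. So the transport inequality gives $\max_t|v(t)-v(t-1)|\to0$ in probability.

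Take as checkpoints $\tau$ and, for each rational $a\in(0,1]$, the minimum of $\tau$ and the first time that $v(t)\le a$. Fix a limit law, and let $v_*$ be its level at $\tau$. Because the jumps vanish, the checkpoint of a rational $a>v_*$ has level $a$. We keep only these checkpoints, time $0$ and $\tau$, and we name them by their levels.

Posterior concentration gives $\|\hat\theta-\theta^*\|^2/d\ge v(\tau)-o(1)$ in probability. Bounded second moments imply that $g(\hat Z,\theta^*)$ converges to $\mathbb E[Su(\mu)]$. The limit law has $\mathbb ES=\rho$ and $\mathbb E|w_\tau|\le B$. It therefore suffices to prove
$$\mathbb E[Su(\mu)]-\beta v_*\le R(B+).\tag{7}$$

Choose checkpoints $1=v_0\ge\dots\ge v_J=v_*$, starting at time $0$ and ending at $\tau$. Denote their pairs by $(h_j,w_j)$. Define
$$\lambda_{w,j}(d\mu)=\frac{\mathbb P(\mu\in d\mu,\ w_j=w)}{L_w(\mu)},\qquad \nu_{w,j}(d\mu)=\frac{\mathbb P(\mu\in d\mu,\ w_{j-1}\sqsubseteq w\sqsubset w_j)}{L_w(\mu)}.$$
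These describe ending stage $j$ at $w$ and pulling at $w$ during stage $j$. Let $w^-$ be $w$ without its last letter. Split the event $w_{j-1}\sqsubseteq w\sqsubseteq w_j$ according to how $w$ is left and how it is reached. Lemma 3(b) gives
$$\lambda_{w,j}+\nu_{w,j}=\lambda_{w,j-1}+\nu_{w^-,j},\qquad j\ge1,\tag{8}$$
with no last term when $w$ is empty. Since $\lambda_{\emptyset,0}=\mathcal N(0,1)$ and the other $\lambda_{w,0}$ vanish, all these measures are finite.

By Lemma 3(a), $\lambda_{w,j}=\hat\lambda_{w,j}*\varphi_{v_j}$, where
$$\hat\lambda_{w,j}(dh)=\mathbb P(h_j\in dh,\ w_j=w)/\Omega(v_j,h,w).$$

**Lemma 4.** *There is a finite positive measure $\hat\nu_{w,j}$ with $\nu_{w,j}=\hat\nu_{w,j}*\varphi_{v_j}$.*

*Proof.* Fix a small $\Delta>0$. Use further checkpoints to split stage $j$ into $O(1/\Delta)$ windows $(a,b)$ with $1/b-1/a\le\Delta$. In one window, condition on $(h_a,w_a)$. For each word $e$, put
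$$G_e(\mu)=\frac{\mathbb P(w_b=w_ae\mid\mu,h_a,w_a)}{L_e(\mu)},\qquad A_e(\mu)=\frac{\mathbb P(w_ae\sqsubset w_b\mid\mu,h_a,w_a)}{L_e(\mu)}.$$
We have $G_\emptyset+A_\emptyset=1$. Lemma 3(b) gives, for every letter $y$,
$$A_e=G_{ey}+A_{ey}.\tag{9}$$
Hence all these functions lie in $[0,1]$.

By Lemma 3(a) at both ends of the window and Bayes' rule,
$$G_e(\mu)=e^{-(1/b-1/a)\mu^2/2}\int e^{t\mu}\,c_e(dt)$$
for a positive measure $c_e$. We use this smooth version of $G_e$, and the version of $A_e$ that (9) then defines.

If $c_e\ne0$, then $f=-\log G_e$ satisfies $f\ge0$ and $f''\le\Delta$. Minimizing the quadratic upper bound on $f$ gives $f'^2\le2\Delta f$. Thus $\sqrt f$ is $\sqrt{\Delta/2}$-Lipschitz, and for $|\mu|,|\mu'|\le r$,
$$f(\mu')\le f(\mu)+2r\sqrt{2\Delta f(\mu)}+2r^2\Delta .$$
Treating the case $G_e(\mu)<\Delta^2$ separately, we obtain
$$G_e(\mu')\ge(1-\gamma)G_e(\mu)-\Delta^2,\qquad \gamma=4r\sqrt{\Delta\log(1/\Delta)}+2r^2\Delta.\tag{10}$$

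Iterating (9) gives $A_e(\mu')\ge\sum_{n=1}^kG_{ey_1\cdots y_n}(\mu')$ for any letters $y_1,\dots,y_k$. Average over independent letters drawn from $p(\cdot|\mu)$ and apply (10). With $\underline A_e=\min_{|\mu'|\le r}A_e(\mu')$, we get for $|\mu|\le r$
$$A_e(\mu)\ge\underline A_e\ge(1-\gamma)\sum_{1\le|e'|\le k}L_{e'}(\mu)G_{ee'}(\mu)-k\Delta^2.\tag{11}$$
Multiplied by $L_e(\mu)$, the sum is the conditional probability that $w_b$ extends $w_ae$ by between $1$ and $k$ letters.

The event defining $\nu_{w,j}$ is the disjoint union, over windows, of the events $w_a\sqsubseteq w\sqsubset w_b$. Writing $w=w_ae$, the density of $\nu_{w,j}$ is therefore
$$\sum_{(a,b)}\mathbb E\Big[\mathbb I[w_a\sqsubseteq w]\,A_e(\mu)\,\frac{\varphi_a(\mu-h_a)}{\Omega(a,h_a,w_a)}\Big].$$
Replace $A_e(\mu)$ by $\underline A_e$ and call the result $\tilde\nu$. Every $a$ is at least $v_j$, so $\tilde\nu$ is a positive mixture of translates of $\varphi_{v_j}$. By (11), $\tilde\nu\le\nu_{w,j}$ on $[-r,r]$, and
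$$\int_{-r}^rL_w\,d(\nu_{w,j}-\tilde\nu)\le\gamma+\mathbb P(|w_j|>k)+O(k\Delta).$$

Let $\Delta\to0$, then $k\to\infty$, then $r\to\infty$. This gives mixtures converging to $\nu_{w,j}$ in total variation on every compact set. Write their densities as $e^{-\mu^2/(2v_j)}\int e^{t\mu}c_n(dt)$. Bounded mass on every compact interval bounds every exponential moment of $c_n$ for large $n$. A subsequence of $c_n$ thus converges together with its Laplace transform, so $\nu_{w,j}$ has the same form. Its mixing measure is finite because $\nu_{w,j}$ is finite. ∎

**Constructing a plan.** Gaussian convolution is injective on finite measures. So (8) becomes
$$\hat\lambda_{w,j}+\hat\nu_{w,j}=\hat\lambda_{w,j-1}*\mathcal N(0,v_{j-1}-v_j)+\hat\nu_{w^-,j}.\tag{12}$$
We read a rule from these flow equations, as is usual for occupation measures (Altman 1999). The rule makes no pull in stage $0$. In stage $j\ge1$, at word $w$, it pulls with probability
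$$\frac{d\hat\nu_{w,j}}{d(\hat\lambda_{w,j}+\hat\nu_{w,j})}(H_{v_j}).$$

Feed this rule the letters of $w$, and consider the sub-probability laws of $H_{v_j}$ on the events that it stops or pulls at $w$ in stage $j$. They satisfy (12) with the same splitting probabilities. By induction on $j$ and $|w|$, they equal $\hat\lambda_{w,j}$ and $\hat\nu_{w,j}$.

With real outcomes, the joint law of $(H_{v_j},\mu)$ on $\{w_j=w\}$ is therefore
$$\hat\lambda_{w,j}(dh)\,\varphi_{v_j}(\mu-h)L_w(\mu)\,d\mu .$$
These masses sum to one, so every stage terminates. Moreover, $(H_{v_j},w_j,\mu)$ has the same distribution as $(h_j,w_j,\mu)$ under the limit law.

At the end, select with probability $\mathbb P(S=1\mid h_J,w_J)$. Lemma 3(a) makes $S$ independent of $\mu$ given this pair. So the rule has selection probability $\rho$, cost at most $B$, and value equal to the left side of (7). The balance equation gives $\Gamma_j(v_j)=0$.

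Now fix a small $\gamma>0$ and take the levels sufficiently close together. If $M=\infty$, also truncate the rule after a large number of pulls. By Lemma 2(a), we obtain a plan with level spacing at most $\gamma$, cost at most $B$, and $\Gamma_j(v_{j+1})\ge-\gamma$ for all $j<J$. Its value and selection probability have changed by at most $\gamma$.

**Restoring feasibility.** If $M=\infty$, mix this plan with the flat plan of Lemma 2(c) for $v_{\min}=v_*$, giving the flat plan weight $\sqrt\gamma$. All surpluses are then positive for small $\gamma$.

If $M<\infty$, fix $\eta>0$. Keep the levels up to the last one with $v_{J'}\ge v_*+\eta$, taking $J'=0$ if there is none. Run all later stages inside stage $J'$, simulating their signals as if $\mu$ equaled $H_{v_{J'}}$. The omitted Gaussian observations have total precision $O(\eta+\gamma)$. By Pinsker's inequality, the joint law of $\mu$, the final word and $S$ changes by $O(\sqrt{\eta+\gamma})$ in total variation.

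By Lemma 2(b), $F_M$ has surplus at least $-\gamma$ at $v_*$. By Lemma 2(a), it has surplus at least $\eta-\gamma$ at $v_1,\dots,v_{J'}$. Mixing in $F_M$ with weight $\sqrt\gamma$ gives a feasible plan for small $\gamma$.

In both cases, change $S$ on an event of small probability to restore $\mathbb ES=\rho$. As $\gamma\to0$ and then $\eta\to0$, the added cost and the lost value vanish. This proves (7). ∎

## Appendix D: Completing the Proof of Theorem 2

**Achievability.** Take a feasible plan with cost below $B$, $\mathbb ES=\rho$, and value close to the left limit $R(B-)$. After averaging out its private randomness, the plan is described by finitely many decision probabilities. Each is a Borel function of the signals seen so far.

Approximate these functions in $L^1$ by continuous piecewise linear ones. Feasibility and the strict cost bound persist, while the value and $\mathbb ES$ change arbitrarily little. We analyze Algorithm 1 with this plan, first without the budget cutoff.

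Draw each posterior sample to total variation error $N^{-2}$. By the Poincaré inequality, the estimates of $v$ and of all but $o(N)$ of the $h_i$ have error $o(1)$ in probability. The estimated posterior mean has squared error $o(d)$. These errors do not affect limit laws.

Use the ends of the stages as checkpoints, and fix a limit law. Let $\mathcal R_j=(\tilde h_0,\dots,\tilde h_j,w_0,\dots,w_j)$. We show by induction that $(\mathcal R_j,\mu)$ has its distribution under the plan.

Initially $\mu\sim\mathcal N(0,1)$ and $\tilde h_0=0$. Given $\theta^*$ and the past, the arms run a stage independently, with probabilities continuous in their means and signals. The law of large numbers therefore carries the claim through the pulls of a stage. It remains to check the update (4).

Let $v$ and $h$ be the level and cavity mean at the end of stage $j$. By induction, the law of $\mu$ given $\mathcal R_j$ is $q_{v_j,\tilde h_j,w_j}$. By Lemma 3(a), its law given $(\mathcal R_j,h)$ is $q_{v,h,w_j}$. Averaging the latter and canceling $L_{w_j}$ gives
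$$\varphi_{v_j}(\mu-\tilde h_j)=\int\varphi_v(\mu-h)\,\frac{\Omega(v_j,\tilde h_j,w_j)}{\Omega(v,h,w_j)}\,\mathbb P(dh\mid\mathcal R_j).$$
Taking Fourier transforms shows that $v\le v_j$ and that this equation determines $\mathbb P(dh\mid\mathcal R_j)$. Under the plan, the conditional law of $H_v$ satisfies the same equation. Hence $(\mathcal R_j,h,\mu)$ is distributed as $(\mathcal R_j,H_v,\mu)$.

The balance equation now reads $\Gamma_j(v)=0$. For $j<J$, feasibility and Lemma 2(a) imply $v<v_{j+1}$. So (4) samples $H_{v_{j+1}}$ from its conditional law given $H_{v_j}$ and $H_v$. Given these endpoints, that variable is independent of $\mu$ and of the record. This completes the induction.

The number of pulls divided by $N$ converges to the cost of the plan. Thus the cutoff is inactive with probability tending to one. The final level is at most $v_J$, and $\|\hat\theta-\theta^*\|^2/d$ concentrates around it. Correcting the size of the selected set changes $g$ by $O(|\mathbb ES-\rho|^{1/2})+o(1)$, by Cauchy–Schwarz. This proves part 2 with $R(B-)$ in place of $R(B)$.

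**Continuity.** Let $V_N(B)$ be the optimal expected payoff. The posterior mean is an optimal estimate, and with this choice the payoffs are uniformly integrable. The two bounds give
$$R(B-)\le\liminf V_N(B)\le\limsup V_N(B)\le R(B+).\tag{13}$$

Stop a policy with budget $B+\eta$ after $\lfloor(B-\eta)N\rfloor$ pulls. The omitted outcomes carry at most $(2\eta N+1)\log|\mathcal Y|$ nats about $\theta^*$. By the transport inequality, the two posteriors have expected squared $W_2$ distance $O(\eta N+1)$.

Every $g(Z,\cdot)$ is $O(\|X\|/\sqrt N)$-Lipschitz, and $v$ is $2/\sqrt d$-Lipschitz in $W_2$. Hence
$$V_N(B+\eta)\le V_N(B-\eta)+C\sqrt\eta+o(1).$$
With (13), this gives $R(B+)\le R(B-)+C\sqrt\eta$ for every small $\eta$. So $R$ is continuous at $B$, and Theorem 2 follows. ∎

## Appendix E: Proof of Theorem 3

Given $\theta^*$, the $\mu_i$ are independent $\mathcal N(0,\|\theta^*\|^2/d)$ variables. Therefore $\max_Zg(Z,\theta^*)\to g^*$ in probability.

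Let $F_k$ select the top $\rho$ fraction according to $\mathbb E[u(\mu)\mid k\text{ outcomes}]$. This conditional mean converges to $u(\mu)$ in $L^1$, as in Lemma 2(c). So the value of $F_k$ tends to $g^*$. With $J=0$ this plan is feasible, and hence $B^*(\varepsilon)<\infty$.

Next, $R$ is strictly increasing wherever $R<g^*$. By (2), every feasible plan of cost at most $B$ has $v_J\ge1/(1+\alpha\Lambda B)$. Choose $k$ so that Lemma 2(c) holds with this lower bound and $F_k$ has value at least $(g^*+R(B))/2$. Mixing $F_k$ with weight $\eta$ into nearly optimal plans preserves feasibility, and gives
$$R(B+\eta k)\ge R(B)+\eta\,(g^*-R(B))/2 .$$
Thus $R(B)<g^*-\varepsilon$ below $B^*(\varepsilon)$, and $R(B)>g^*-\varepsilon$ above it. Parts 1 and 2 follow from Theorem 2.

For part 3, take policies that are $\varepsilon$-good with probability at least $1-\delta$, and truncate them at a budget $B<B^*(\varepsilon)$. Part 1 gives $\mathbb P(\tau\le BN,\ \hat Z\text{ is }\varepsilon\text{-good})\to0$. So $\mathbb P(\tau>BN)\ge1-\delta-o(1)$, which gives the lower bound.

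For the upper bound, fix $B>B^*(\varepsilon)$ and $\eta\in(0,\delta)$. With probability $\delta-\eta$, stop immediately. Otherwise run the policy of part 2. For large $N$, the error probability is at most $\delta$ and $\mathbb E\tau\le(1-\delta+\eta)BN$. Letting $\eta\downarrow0$ and $B\downarrow B^*(\varepsilon)$ completes the proof. ∎
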